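# A separation theorem for adaptively chosen poles, and the worst-case number of shifted solves needed to resolve a spectral distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a Hermitian matrix with spectrum in $[0,1]$, and let $\alpha_n$ be the spectral distribution of a unit vector $u$ with respect to $A$. The Separation Theorem of Chebyshev–Markov–Stieltjes encloses $\alpha_n$ by Lanczos quadrature, and Jawecki extended it to some rational Krylov subspaces. These enclosures do not say how many steps are needed or which poles to use.

We prove a separation theorem for poles on many scales and derive from it an adaptive pole sequence without parameters. In exact arithmetic, the resulting $m$-point rational Gaussian rule $\alpha_m$ matches $\alpha_n$ up to $\varepsilon$ in the value and $\eta$ in the argument as soon as
$$m\ \ge\ C\,\frac{1+|\ln(\varepsilon/\eta)|}{\max\{\varepsilon,\eta\}},$$
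simultaneously for all $\varepsilon,\eta\in(0,1]$. It also satisfies $\|\alpha_n-\alpha_m\|_{L^p}\le Cp/m$ for $1\le p<\infty$.

For small $\varepsilon,\eta$ and for $p\le m$, both bounds are worst-case optimal up to absolute constants. This holds among all methods that use products and shifted solves with arbitrary vectors and never return a wrong answer. With poles fixed in advance, the corresponding worst-case orders are at best $\eta^{-1}\ln(1/\varepsilon)$ and $m^{-1/p}$, which are those of the Lanczos method.

*Keywords:* Separation Theorem of Chebyshev–Markov–Stieltjes, rational Gaussian quadrature, rational Krylov subspaces, adaptive poles, spectral density estimation

*2020 MSC:* 41A20, 42C05, 65D32, 65F60, 68Q17

## 1 Introduction and historical context

Throughout, $A\in\mathbb C^{n\times n}$ is Hermitian with eigenvalues $\lambda_j\in[0,1]$, and $u$ is a unit vector with coefficients $w_j$ in an orthonormal eigenbasis. The *spectral distribution* of the pair $(A,u)$ is
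$$\alpha_n(\lambda)=\sum_{\lambda_j\le\lambda}|w_j|^2 .$$
A Krylov subspace of dimension $m$ provides a second step function $\alpha_m$, with jumps $|c_j|^2$ at the Ritz values $\theta_j$. We ask how well $\alpha_n$ can be known after $m$ products or shifted solves, and which poles achieve this.

Since $\alpha_n$ has jumps, errors must be allowed in both directions. We call $\widehat\alpha$ an *$(\varepsilon,\eta)$-approximation* of $\alpha_n$ if
$$\alpha_n(\lambda-\eta)-\varepsilon\ \le\ \widehat\alpha(\lambda)\ \le\ \alpha_n(\lambda+\eta)+\varepsilon\qquad\text{for all }\lambda\in\mathbb R. \tag{1.1}$$
This relation is symmetric in the two functions, so it yields an enclosure of $\alpha_n$. For $\varepsilon,\eta\in(0,1]$ we put
$$H(\varepsilon,\eta)=\frac{1+|\ln(\varepsilon/\eta)|}{\max\{\varepsilon,\eta\}} .$$
The letter $C$ denotes absolute constants, which may change from line to line. The $L^p$ norms are taken on $(0,1)$, and $\log^+=\max\{\log,0\}$.

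### 1.1 Historical context and previous works

For the Lanczos method, the Separation Theorem of Chebyshev–Markov–Stieltjes (CMS Theorem) states that
$$\alpha_n(\theta_k)<|c_1|^2+\dots+|c_k|^2<\alpha_n(\theta_{k+1}-),$$
see [15, Section 3.41]. Fischer and Freund [7] used it to estimate $\alpha_n$. Zemaityte, Tisseur and Kannan [17] used a shift-and-invert version to select shifts in structural dynamics. Jawecki [11] proved separation theorems for a single real or complex pole of higher multiplicity and treated an extended Krylov subspace. His work is our starting point. All these statements are a posteriori: they bound the error by computed weights, which need not be small.

A priori results are known for methods based on products with $A$. Chen, Trogdon and Ubaru [4, Proposition 1] showed that Lanczos quadrature satisfies $\|\alpha_n-\alpha_m\|_{L^1}\le 12/(2m-1)$. See [3] for moment matching, [2] for improvements by deflation, and [2, 12] for lower bounds. The $L^1$ distance, however, hardly sees the structure of $\alpha_n$ on scales below $1/m$.

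Shifted solves can reach such scales. Colbrook, Horning and Townsend [5] use them to evaluate smoothed spectral measures at given points. Adaptive pole selection for parametric resolvent problems was studied by Druskin, Lieberman and Zaslavsky [6]. We are not aware of an earlier determination of the number of solves needed for the whole distribution.

Several ideas below come from elsewhere.

- Describing a quadrature error by its Cauchy transform is classical; see [10].
- Clustering poles geometrically at a jump goes back to Newman [13].
- Rates of order $1/m$ with poles adapted to a *known function* occur in the work of Popov and Pekarskii; see [14]. Here the poles adapt to an *unknown measure* and must serve all step functions at once.
- Our subdivision of heavy dyadic intervals resembles the quantile summary of [16].
- The lower bounds follow the usual pattern of indistinguishable inputs. The first one uses the Daleckii–Krein formula for the derivative of a matrix function [1].

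### 1.2 Applications

**Computable estimates on $\alpha_n$.** The applications discussed in [7, 11, 17] need to locate the spectral mass of $u$. For a fixed $\varepsilon$, our cost grows like $\ln(1/\eta)$, whereas poles fixed in advance cost at least of order $1/\eta$ in the worst case. For positive semidefinite matrices there is also a weighted $L^p$ bound that does not involve $\|A\|$.

**Bilinear forms and eigenvalue counts.** A single subspace gives $u^*f(A)u$ for all Fermi–Dirac functions of inverse temperature $\beta$, with error $O(\ln(e+\beta)/m)$. With a random starting vector it estimates the eigenvalue counting function of a large real symmetric matrix. These applications are stated in Corollary 4.3.

### 1.3 Main contributions and overview of present work

- We prove a separation theorem for subspaces that contain poles on all dyadic scales above a point (Theorem 3.1). Its constant does not depend on the number of scales.

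- We give an adaptive pole sequence for which $\alpha_m$ is an $(\varepsilon,\eta)$-approximation whenever $m\ge CH(\varepsilon,\eta)$, and for which $\|\alpha_n-\alpha_m\|_{L^p}\le Cp/m$ (Theorem 4.1). The sequence does not depend on $\varepsilon$, $\eta$ or $p$.

- We show that, for small $\varepsilon,\eta$ and $p\le m$, these orders cannot be improved by knowing $A$ on *any* subspace of comparable dimension (Theorem 5.1). This covers block methods and subspaces chosen with full knowledge of $A$.

- We show that poles fixed in advance, including any a priori shift in the settings of [11], are no better in the worst case than the Lanczos method (Theorem 5.3).

For small $\varepsilon,\eta$ and $1\le p\le m$, the worst-case orders are as follows.

| Method | Steps for an $(\varepsilon,\eta)$-approximation | $L^p$ error after $m$ steps |
|---|---|---|
| Lanczos, or the best poles fixed in advance | $\eta^{-1}\ln(1/\varepsilon)$ | $m^{-1/p}$ |
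| Algorithm 1 | $H(\varepsilon,\eta)$ | $p/m$ |
| Lower bound for every method that never errs | $H(\varepsilon,\eta)$ | $p/m$ |

Up to constants, $H(\varepsilon,\eta)$ is the logarithm of the number of monotone staircases on a grid with $\lceil1/\eta\rceil$ columns and $\lceil1/\varepsilon\rceil$ rows. The number of solves is thus of the order of the number of bits in the answer.

We assume exact arithmetic and count solves, not factorizations. Algorithm 1 uses many distinct complex shifts. The constants are not optimized, and we prove no lower bound for randomized methods that are allowed to fail.

Section 2 bounds the Cauchy transform of the quadrature error. Section 3 contains the separation theorem, Section 4 the adaptive method, and Section 5 the lower bounds. Two elementary estimates are proved in Appendix A.

## 2 Rational Krylov subspaces and the Cauchy transform of the quadrature error

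Let $s_1,\dots,s_{m-1}\in(\mathbb C\cup\{\infty\})\setminus[0,1]$ be poles, and let $q(\lambda)=\prod_{s_j\neq\infty}(\lambda-s_j)$. With $\Pi_k$ the polynomials of degree at most $k$, the rational Krylov subspace is
$$\mathcal Q_m(A,u)=\{r(A)u:\ r\in\Pi_{m-1}/q\}.$$
Each finite pole costs one shifted solve, and each pole at infinity costs one product with $A$. One further product determines $A$ on $\mathcal Q_m$.

Let $U_m$ be an orthonormal basis of $\mathcal Q_m$. We denote by $\alpha_m$ the spectral distribution of the pair $(U_m^*AU_m,\,U_m^*u)$, with nodes $\theta_j\in[0,1]$ and weights $|c_j|^2$. The probability measures belonging to $\alpha_n$ and $\alpha_m$ are $\mu_n$ and $\mu_m$. We use the rational Gaussian quadrature property ([9, Remark 3.2], [11, Proposition 2.4]) in the form
$$\int r\,d\mu_n=\int r\,d\mu_m,\qquad r\in\mathcal R_m:=\Pi_{2m-2}/|q|^2 . \tag{2.1}$$
Here $|q|^2$ is the polynomial $q\bar q$. Thus $\mathcal R_m$ consists of the rational functions whose poles, counted with multiplicity, are among $s_1,\bar s_1,\dots,s_{m-1},\bar s_{m-1}$. If $\dim\mathcal Q_m<m$, then the subspace is invariant and $\alpha_m=\alpha_n$, so (2.1) remains true.

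A *dyadic interval* is an interval $J=[j2^{-i},(j+1)2^{-i})$ with $i,j\in\mathbb Z$. We write $x_J$ for its midpoint and define
$$s_J=x_J+\mathrm i|J|,\qquad P_J(t)=\frac{|J|^2}{(t-x_J)^2+|J|^2},\qquad \beta_J=\int P_J\,d\mu_n .$$
The number $\beta_J$ is a smoothed version of the spectral mass near $J$. Once $s_J$ is a pole we have $P_J\in\mathcal R_m$, and $\beta_J$ is available from the Ritz data:
$$\beta_J=\int P_J\,d\mu_m=\sum_j|c_j|^2P_J(\theta_j). \tag{2.2}$$

We put $\sigma=\mu_n-\mu_m$, $\omega=\mu_n+\mu_m$, and
$$D(z)=\int\frac{d\sigma(t)}{t-z},\qquad \operatorname{Im}z>0 .$$

**Proposition 2.1.** *Let $\infty$ be a pole of multiplicity at least $M\ge1$, and let $y=\operatorname{Im}z>0$. Then*
$$|D(z)|\le 6\,(1+2y)^{-M}y^{-1}. \tag{2.3}$$
*If in addition $s_J$ is a pole of multiplicity at least $k\ge1$, then*
$$|D(z)|\le 3(1+2y)^{-M}\Big|\frac{z-s_J}{z-\bar s_J}\Big|^{k}\,\frac{|z-\bar s_J|^2}{|J|^2}\int P_J(t)\,\frac{|\ell(t)|}{|\ell(z)|\,|t-z|}\,d\omega(t), \tag{2.4}$$
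*both for $\ell(t)=1$ and for $\ell(t)=t-\xi$ with any real $\xi$.*

*Proof.* If $r\in\mathcal R_m$ is finite at $z$, then $t\mapsto (r(t)-r(z))/(t-z)$ also belongs to $\mathcal R_m$. By (2.1),
$$r(z)D(z)=\int\frac{r(t)}{t-z}\,d\sigma(t). \tag{2.5}$$

There is a polynomial $T\in\Pi_M$ with $|T|\le1$ on $[0,1]$ and $|T(z)|\ge\frac13(1+2y)^M$. If $(1+2y)^M\le3$, take $T=1$. Otherwise take the Chebyshev polynomial $T(t)=T_M(2t-1)$, and write $2z-1=\frac12(\zeta+\zeta^{-1})$ with $|\zeta|>1$. Then $2y\le\frac12(|\zeta|-|\zeta|^{-1})\le|\zeta|-1$, and hence
$$|T(z)|\ge\tfrac12\big(|\zeta|^M-|\zeta|^{-M}\big)\ge\tfrac13(1+2y)^M .$$

The choice $r=T$ in (2.5) gives (2.3). For (2.4), choose
$$r(t)=T(t)\,\ell(t)\,(t-\bar s_J)^{k-2}(t-s_J)^{-k}.$$
On $[0,1]$ we have $|r|\le|\ell|P_J/|J|^2$, and (2.4) follows for $z\ne s_J$. The case $z=s_J$ follows by continuity. ∎

## 3 A separation theorem for poles on many scales

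The next theorem compares $\alpha_n$ and $\alpha_m$ across a short interval. All poles not named in it are arbitrary.

**Theorem 3.1 (A separation theorem for poles on many scales).** *Let $J\subset[0,1)$ be a dyadic interval with midpoint $\xi$ and length $h$. Let $M\ge1$ be an integer and $v\ge1/M$. Assume that*

- *$\infty$ is a pole of multiplicity at least $M$;*
- *for every dyadic $I$ with $J\subseteq I\subseteq[0,1)$, the point $s_I$ is a pole of multiplicity at least $\max\{1,\,4\log_2(\beta_I/v)\}$.*

*Then*
$$\alpha_n(\xi-h)\le\alpha_m(\xi+h)+Cv\,3^{-Mh/2},\qquad \alpha_m(\xi-h)\le\alpha_n(\xi+h)+Cv\,3^{-Mh/2}.$$

For the proof, put $F=\alpha_n-\alpha_m$, which vanishes outside $[0,1]$, and
$$\Psi(z)=\int\frac{F(t)}{t-z}\,dt .$$
Integration by parts gives $\Psi'=D$, and $\Psi(z)\to0$ as $z\to\infty$. Since $h\le1$, we have $(1+2y)^{-M}\le3^{-Mh}$ for $y\ge h$.

We first estimate $\Psi$ at one point. The choice $\ell(t)=t-\xi$ in (2.4) prevents the errors of different scales from accumulating.

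**Proposition 3.2.** *Under the assumptions of Theorem 3.1, $|\Psi(\xi+\mathrm ih)|\le Cv\,3^{-Mh}$.*

*Proof.* We bound $\int_h^\infty|D(\xi+\mathrm iy)|\,dy$. By (2.3), the part $y\ge2$ contributes at most $C5^{-M}\le CM^{-1}3^{-M}\le Cv3^{-Mh}$.

Let $I_0\supset I_1\supset\dots\supset J$ be the dyadic intervals from $[0,1)$ down to $J$. Write $h_i=|I_i|=2^{-i}$, $s_i'=s_{I_i}$ and $\beta_i=\beta_{I_i}$. For $z=\xi+\mathrm iy$ with $h_i\le y\le2h_i$, we have
$$|z-s_i'|^2\le\tfrac54h_i^2,\qquad 4h_i^2\le|z-\overline{s_i'}|^2\le10h_i^2 .$$
If $k$ is the multiplicity of $s_i'$, the $k$-th power in (2.4) is therefore at most $2^{-k/2}\le\min\{1,v/\beta_i\}^2$. Also $|t-\xi|/|t-z|\le\min\{1,|t-\xi|/h_i\}$. Hence (2.4) with $\ell(t)=t-\xi$ gives
$$\int_{h_i}^{2h_i}|D(\xi+\mathrm iy)|\,dy\le 30\cdot3^{-Mh}\min\{1,v/\beta_i\}^2\int R_i\,d\omega, \tag{3.1}$$
where
$$R_i(t)=P_{I_i}(t)\min\{1,|t-\xi|/h_i\}.$$

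Since $\xi\in I_i$, the function $P_{I_i}(t)$ is comparable to $\min\{1,h_i^2/|t-\xi|^2\}$ with absolute constants. So $R_i(t)\le C\min\{|t-\xi|/h_i,\ h_i^2/|t-\xi|^2\}$. Summing two geometric series, and then using (2.2), we get
$$\sum_{i'\ge i}R_{i'}\le CP_{I_i},\qquad\text{hence}\qquad \sum_{i'\ge i}\int R_{i'}\,d\omega\le C\beta_i . \tag{3.2}$$

Now sort the indices into the groups
$$\mathcal G_0=\{i:\beta_i\le v\},\qquad \mathcal G_j=\{i:2^{j-1}v<\beta_i\le2^jv\}\quad(j\ge1).$$
Applying (3.2) to the smallest index of a nonempty group gives $\sum_{i\in\mathcal G_j}\int R_i\,d\omega\le C2^jv$. On $\mathcal G_j$ we have $\min\{1,v/\beta_i\}^2\le4^{1-j}$. The sum of (3.1) over all $i$ is thus at most $C3^{-Mh}\sum_j4^{-j}2^jv\le Cv3^{-Mh}$. ∎

*Proof of **Theorem 3.1**.* Put $a=\max\{1,\beta_J/v\}$, and define $\kappa\ge1$ by $e^\kappa=e\,a\,3^{Mh/2}$. Then
$$\beta_Je^{-\kappa}\le v\,3^{-Mh/2}. \tag{3.3}$$
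We smooth $F$ with the Gaussian
$$g(z)=h^{-1}\sqrt{\kappa/\pi}\,\exp\big(-\kappa(z-\xi)^2/h^2\big).$$

By Cauchy's theorem, the integral of $g\Psi$ over the line $\operatorname{Im}z=y$ does not depend on $y>0$. As $y\to0$, the function $\Psi(\cdot+\mathrm iy)$ converges in $L^2(\mathbb R)$ to a function with imaginary part $\pi F$. The integral of $g$ over every horizontal line equals one. Therefore
$$\pi\Big|\int gF\,dt\Big|\le|\Psi(\xi+\mathrm ih)|+\int_{\operatorname{Im}z=h}|g(z)|\,|\Psi(z)-\Psi(\xi+\mathrm ih)|\,|dz| . \tag{3.4}$$

Write $z=\xi+h\tau+\mathrm ih$, so that $|g(z)|\,|dz|=\sqrt{\kappa/\pi}\,e^{\kappa(1-\tau^2)}d\tau$. Let $k$ be the multiplicity of $s_J=\xi+\mathrm ih$. We use (2.4) with $\ell=1$ and $|t-z|\ge h$, and integrate along the line. This gives
$$|\Psi(z)-\Psi(\xi+\mathrm ih)|\le6\cdot3^{-Mh}\beta_J\,|\tau|\,(\tau^2+4)\Big(\frac{\tau^2}{\tau^2+4}\Big)^{k/2}.$$

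For $|\tau|\le2$, the last factor is at most $2^{-k/2}\le a^{-2}$. This range contributes to (3.4) at most
$$Ce^{\kappa}3^{-Mh}\beta_Ja^{-2}\le Cv3^{-Mh/2}.$$
For $|\tau|\ge2$, we have $\kappa(1-\tau^2)\le-\kappa-\kappa\tau^2/2$. This range contributes at most
$$C\beta_Je^{-\kappa}\int\sqrt\kappa\,e^{-\kappa\tau^2/2}|\tau|^3\,d\tau\le C\beta_Je^{-\kappa}.$$
Together with (3.3) and Proposition 3.2, we obtain
$$\Big|\int gF\,dt\Big|\le Cv\,3^{-Mh/2}. \tag{3.5}$$

Finally, let $\chi(t)=\int_t^\infty g$, so that $\int\chi\,d\sigma=\int gF\,dt$ and $0\le\chi\le1$. For $|\tau|\ge1$, the Gaussian tail beyond $\xi+h\tau$ is at most $e^{-\kappa\tau^2}\le e^{1-\kappa}/(1+\tau^2)$. Hence
$$\mathbf 1_{(-\infty,\xi-h]}-e^{1-\kappa}P_J\ \le\ \chi\ \le\ \mathbf 1_{(-\infty,\xi+h]}+e^{1-\kappa}P_J .$$
Integrate the first inequality against one of the measures $\mu_n,\mu_m$ and the second against the other. Both assertions then follow from (2.2), (3.3) and (3.5). ∎

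## 4 Rational Krylov subspaces with adaptive poles

### 4.1 The pole sequence and the main result

The poles are generated in stages $M=1,2,4,\dots$. In stage $M$, a dyadic interval $J$ has the depth and the threshold
$$d(J)=\log_2^+\frac1{M|J|},\qquad v_J=\frac{1+d(J)}{M}.$$
The growth of the threshold with the depth is what allows one sequence to serve all pairs $(\varepsilon,\eta)$.

> **Algorithm 1.** For $M=1,2,4,\dots$, append the pole $\infty$ until its multiplicity is $M$, and then visit $[0,1)$. To *visit* a dyadic interval $J$:
>
> 1. Append $s_J$ if it is not yet a pole, and compute $\beta_J$ from (2.2).
> 2. Append $s_J$ until its multiplicity is at least $k_J=\max\{1,\lceil4\log_2(\beta_J/v_J)\rceil\}$.
> 3. If $|J|>1/M$ or $\beta_J>v_J$, visit both halves of $J$.

Each stage is finite, because $\beta_J\le1$. From now on, $\alpha_m$ refers to the first $m-1$ poles of this sequence.

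**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every Hermitian $A$ with spectrum in $[0,1]$, every unit vector $u$, and every $m\ge1$.*

1. *The function $\alpha_m$ is an $(\varepsilon,\eta)$-approximation of $\alpha_n$ for all $\varepsilon,\eta\in(0,1]$ with $m\ge CH(\varepsilon,\eta)$.*
2. *For all $1\le p<\infty$, we have $\|\alpha_n-\alpha_m\|_{L^p}\le Cp/m$.*

Before proving this, we count the poles.

**Proposition 4.2.** *At the end of stage $M$, at most $CM$ poles have been appended.*

*Proof.* Since $M$ doubles, it suffices to show that $\sum k_J\le CM$, where the sum runs over the intervals visited in stage $M$. Note that $k_J\le1+4\log_2^+(\beta_J/v_J)$.

There are fewer than $2M$ visited intervals with $|J|\ge1/M$, and they have $v_J=1/M$. On each level $|J|=2^{-i}$ we have $\sum_JP_J\le1+\pi<5$, so $\sum_J\beta_J\le5$. By concavity,
$$\sum_{|J|=2^{-i}}\log_2(1+M\beta_J)\le2^i\log_2(1+5M2^{-i}).$$
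The sum of the right-hand sides over $1\le 2^i\le M$ is at most $CM$.

For the shorter intervals, let $\nu(\tau)$ be the number of dyadic $J$ with $|J|\le1/M$ and $\beta_J>\tau(1+d(J))$. Proposition A.1 shows that $\nu(\tau)\le C/\tau$. The parent of a visited interval with $|J|<1/M$ is counted by $\nu(1/M)$, so there are at most $2\nu(1/M)\le CM$ such intervals. Moreover,
$$\sum_{|J|\le1/M}\log_2^+(\beta_J/v_J)\le\sum_{j\ge0}\nu(2^j/M)\le CM .\qquad∎$$

*Proof of **Theorem 4.1**.* Let $m\ge CH(\varepsilon,\eta)$ with $C$ large. Since $H\ge1$, Proposition 4.2 shows that at least one stage is complete. It also shows that $\Lambda:=M/H(\varepsilon,\eta)$ exceeds any prescribed absolute constant, where $M$ is the last completed stage. Thresholds and visits below refer to this stage.

Let $(\alpha,\widetilde\alpha)$ be either $(\alpha_n,\alpha_m)$ or $(\alpha_m,\alpha_n)$. For part 1 we must show that
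$$\alpha(\lambda)\le\widetilde\alpha(\lambda+\eta)+\varepsilon\qquad\text{for all }\lambda .$$
This is trivial unless $0\le\lambda<\lambda+\eta<1$. In that case choose a power of two $h\in(\eta/6,\eta/3]$. There is a dyadic $J\subset[0,1)$ of length $h$ with $[x_J-h,x_J+h]\subset[\lambda,\lambda+\eta]$. We claim that
$$\alpha(\lambda)-\widetilde\alpha(\lambda+\eta)\le Cv_J\,3^{-Mh/2}. \tag{4.1}$$

Suppose first that $J$ is visited. Then so is every dyadic $I$ with $J\subseteq I\subseteq[0,1)$, and $v_I\le v_J$. Theorem 3.1 applies with $v=v_J$ and gives (4.1).

Otherwise $J$ lies in a visited interval $I$ that is not subdivided. Then $h\le|I|\le1/M$ and $\beta_I\le v_I\le v_J$. On $[x_I-|I|,x_I+|I|]$, which contains $x_J$, we have $P_I\ge\frac12$. By (2.2), each of the two measures gives this interval mass at most $2\beta_I$. Applying Theorem 3.1 to $I$ with $v=v_I$, we obtain
$$\alpha(\lambda)\le\alpha(x_J)\le\alpha(x_I-|I|)+2\beta_I\le\widetilde\alpha(x_I+|I|)+Cv_I\le\widetilde\alpha(x_J)+Cv_I .$$
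Since $x_J\le\lambda+\eta$ and $Mh\le1$, this gives (4.1) again.

It remains to evaluate (4.1). Put $l=|\ln(\varepsilon/\eta)|$ and assume $\Lambda\ge12$.

- If $\eta\le\varepsilon$, then $M=\Lambda(1+l)/\varepsilon$ and $1/(Mh)\le e^l$. Hence $v_J\le(1+2l)/M\le2\varepsilon/\Lambda$.
- If $\eta\ge\varepsilon$, then $M=\Lambda(1+l)/\eta$ and $Mh\ge2(1+l)$. Hence $v_J3^{-Mh/2}\le\eta e^{-l}/\Lambda=\varepsilon/\Lambda$.

For large $\Lambda$, the right-hand side of (4.1) is at most $\varepsilon$ in both cases. This proves part 1.

For part 2, let $C_1$ be the constant of part 1. Given $l\ge0$, put $\varepsilon=C_1(1+l)/m$ and $\eta=\varepsilon e^{-l}$. If $\varepsilon\le1$, part 1 gives
$$|F(\lambda)|\le\varepsilon+\mu_n\big((\lambda-\eta,\lambda+\eta]\big).$$
The last term has integral $2\eta$ with respect to $\lambda$. By Markov's inequality,
$$\big|\{\lambda:\ |F(\lambda)|>2C_1(1+l)/m\}\big|\le2\eta/\varepsilon=2e^{-l}.$$
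If $\varepsilon>1$, this set is empty. Integrating the tail bound gives $\|F\|_{L^p}\le2C_1(1+2p)/m$. ∎

### 4.2 Some consequences

**Corollary 4.3.** *Let $\alpha_m$ be as in Theorem 4.1.*

1. *If every interval of length $\eta$ has $\mu_n$-mass at most $\varepsilon$, and $m\ge CH(\varepsilon,\eta)$, then $\sup|\alpha_n-\alpha_m|\le2\varepsilon$.*
2. *For every nonconstant Lipschitz function $f$ on $[0,1]$,*
$$\Big|u^*f(A)u-\sum_j|c_j|^2f(\theta_j)\Big|\le\frac{C\|f'\|_{L^1}}{m}\Big(1+\ln\frac{\|f'\|_{L^\infty}}{\|f'\|_{L^1}}\Big).$$
*For $f(\lambda)=1/(1+e^{\beta(\lambda-\xi)})$, the error is at most $C\ln(e+\beta)/m$ for all $\beta>0$ and $\xi\in\mathbb R$.*
3. *Let $A$ be real symmetric, let $u$ be uniformly distributed on the real unit sphere, and let $m\ge CH(\varepsilon,\eta)$. With probability at least $1-2n\exp(-(n+2)\varepsilon^2)$, the function $\alpha_m$ is a $(2\varepsilon,\eta)$-approximation of $\lambda\mapsto n^{-1}\#\{j:\lambda_j\le\lambda\}$.*
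4. *Let $A$ be positive semidefinite with arbitrary norm. Run Algorithm 1 on $X=A(I+A)^{-1}$ and put $\widehat\alpha(\lambda)=\alpha_m(\lambda/(1+\lambda))$. This takes $m$ shifted solves with $A$, and for $1\le p<\infty$,*
$$\Big(\int_0^\infty|\alpha_n-\widehat\alpha|^p\,\frac{d\lambda}{(1+\lambda)^2}\Big)^{1/p}\le\frac{Cp}m .$$

*Proof.* Part 1 follows from (1.1).

In part 2 the error equals $|\int_0^1f'F|$. By Hölder's inequality it is at most $\|F\|_{L^p}\|f'\|_{L^1}^{1-1/p}\|f'\|_{L^\infty}^{1/p}$. Choose $p=1+\ln(\|f'\|_{L^\infty}/\|f'\|_{L^1})$. In the example, $\|f'\|_{L^1}\le1$ and $\|f'\|_{L^\infty}\le\beta/4$, and we choose $p=\ln(e+\beta)$.

For part 3 we use [4, Theorem 2]: with the stated probability, $\alpha_n$ differs from the normalized counting function by at most $\varepsilon$ everywhere.

Part 4 is a change of variables. Each product or nonreal shifted solve with $X$ is one shifted solve with $A$. ∎

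**Remark 4.4.** If $\varepsilon$ and $\eta$ are given, the proof of part 1 of Theorem 4.1 uses only one stage $M\ge CH(\varepsilon,\eta)$ and only intervals with $|J|>\eta/6$. All other poles can be omitted, so that every finite shift has imaginary part larger than $\eta/6$.

## 5 Lower bounds

### 5.1 The case of an arbitrary subspace

A product with $A$ reveals a pair $(w,Aw)$. So does a solve $(A-sI)w=b$, because $Aw=b+sw$. After $m$ such operations, a method has seen only the restriction of $A$ to a subspace $W$ of dimension at most $m$.

We call a Hermitian matrix with spectrum in $[0,1]$ *compatible with $(A,W)$* if it coincides with $A$ on $W$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following properties.*

1. *For $0<\varepsilon,\eta\le1/C$ there is a pair $(A,u)$ such that every subspace $W$ with $\dim W\le H(\varepsilon,\eta)/C$ admits two compatible matrices $A_\pm$ for which the spectral distributions $\alpha^\pm$ of $(A_\pm,u)$ have no common $(\varepsilon,\eta)$-approximation.*
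2. *For every integer $m$ and $1\le p\le m$ there is a pair $(A,u)$ such that every subspace $W$ with $\dim W\le m$ admits two compatible matrices with $\|\alpha^+-\alpha^-\|_{L^p}\ge p/(Cm)$.*

*In both cases, $A_\pm$ can be chosen so that finitely many given points outside the spectrum of $A$ stay outside the spectra of $A_\pm$.*

A method that has run on $(A,u)$ and seen $A$ only on $W$ behaves identically on $(A_\pm,u)$. Theorem 5.1 therefore applies to all deterministic methods, and to all randomized methods whose answer is always correct. It extends to any larger dimension by taking direct sums.

The proof rests on the following construction.

**Proposition 5.2.** *Let $K,L,k$ be positive integers with $K$ even. Put $N=KLk$, $x_j=(j-\frac12)/K$ for $j=1,\dots,K$, and $\gamma=e^{-L}/(8K)$. There is a pair $(A,u)$ of dimension $n=2N$ such that every subspace $W$ with $\dim W\le N/2$ admits compatible matrices $A_\pm$ with the following properties. They have no eigenvalue in any interval $[x_j-\gamma,x_j+\gamma]$, and*
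$$\sum_{j=1}^K|\alpha^+(x_j)-\alpha^-(x_j)|\ge e^{-25k}.$$
*The last assertion of Theorem 5.1 holds as well.*

*Proof.* Let $A$ be diagonal with the entries
$$x_j\pm y_i,\qquad y_i=\frac{e^{-i/k}}{4K},\qquad 1\le j\le K,\quad 0\le i<Lk, \tag{5.1}$$
and let $u=n^{-1/2}(1,\dots,1)^{\mathsf T}$. For an eigenvalue $t$, let $d_t\in[2\gamma,1/(4K)]$ be its distance to $\{x_1,\dots,x_K\}$, and let $\Delta=\operatorname{diag}(d_t)$.

*The perturbations.* For Hermitian $E$ with $\|E\|\le1$ and real $\delta$ with $|\delta|\le\frac14$, consider
$$A_\delta=A+\delta\,\Delta^{1/2}E\Delta^{1/2}.$$
The eigenvalues move by less than $1/(4K)$, so they stay in $[0,1]$.

Put $S(z)=\Delta(z-A)^{-1}$. If $|\delta|\,\|S(z)\|<1$, then
$$(z-A_\delta)^{-1}=(z-A)^{-1}+\sum_{r\ge1}\delta^r(z-A)^{-1}\Delta^{1/2}E\,(S(z)E)^{r-1}\Delta^{1/2}(z-A)^{-1}. \tag{5.2}$$
For real $z$ with $|z-x_j|\le\gamma$ we have $|z-t|\ge d_t/2$, and so $\|S(z)\|\le2$. These points are therefore not eigenvalues of $A_\delta$.

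*A power series with bounded coefficients.* Let $\Gamma$ be the union of the positively oriented circles with diameters $[x_j,x_{j+1}]$, $j$ odd. On $\Gamma$ we have $|z-t|\ge d_t$, so $\|S(z)\|\le1$. If $\alpha^\delta$ is the spectral distribution of $(A_\delta,u)$, then (5.2) gives
$$\Phi(\delta):=\sum_{j\text{ odd}}\big(\alpha^\delta(x_{j+1})-\alpha^\delta(x_j)\big)=\frac1{2\pi\mathrm i}\oint_\Gamma u^*(z-A_\delta)^{-1}u\,dz=\sum_{r\ge0}\phi_r\delta^r .$$
For $r\ge1$,
$$|\phi_r|\le\frac1{2\pi}\int_\Gamma\|\Delta^{1/2}(z-A)^{-1}u\|^2\,|dz|=\frac1n\sum_t\sum_{j\text{ odd}}\frac{d_t/(2K)}{|t-x_j|\,|t-x_{j+1}|}.$$
In the inner sum, the circle through the point $x_j$ nearest to $t$ contributes at most $\frac23$. The other circles contribute at most $\frac18\sum_{i\ge1}\big((i-\frac14)(i+\frac34)\big)^{-1}=\frac16$. Hence
$$|\phi_r|\le1\qquad(r\ge1). \tag{5.3}$$

*The linear term.* Let $t_1,\dots,t_N$ be the eigenvalues inside $\Gamma$. Let $t_a'$ be the mirror image of $t_a$ in the nearest point $x_j$; these are the eigenvalues outside $\Gamma$. Write $d_a=d_{t_a}$. The residue theorem gives
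$$\phi_1=\frac1n\operatorname{tr}(EG),\qquad G=\begin{pmatrix}0&Z\\Z^{\mathsf T}&0\end{pmatrix},\qquad Z_{ab}=\frac{\sqrt{d_ad_b}}{t_a-t_b'}. \tag{5.4}$$
The eigenvalues of $G$ are $\pm\sigma_i$, where $\sigma_1\ge\dots\ge\sigma_N$ are the singular values of $Z$.

Taking $E=\operatorname{sign}G$ in (5.3) shows that $\sum\sigma_i\le N$. By the inequality of arithmetic and geometric means, $\prod_{i\le N/2}\sigma_i\le2^{N/2}$. Proposition A.2 states that $|\det Z|\ge e^{-7Nk}$. A second use of the same inequality yields
$$\sum_{i>N/2}\sigma_i\ \ge\ \frac N2\Big(\prod_{i>N/2}\sigma_i\Big)^{2/N}\ \ge\ \frac N4\,e^{-14k}. \tag{5.5}$$

*The choice of $E$ and $\delta$.* Let $V$ be the orthogonal complement of $\Delta^{1/2}W$; its codimension is at most $N/2$. Let $E$ be the orthogonal projector onto the positive spectral subspace of the compression of $G$ to $V$. Then $E\Delta^{1/2}W=\{0\}$, so every $A_\delta$ is compatible with $(A,W)$.

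By Cauchy's interlacing theorem, $\operatorname{tr}(EG)\ge\sum_{i>N/2}\sigma_i$. Thus (5.4) and (5.5) give $\phi_1\ge\frac18e^{-14k}$. For $\delta=\frac14e^{-7k}$, it follows from (5.3) that
$$\Phi(\delta)-\Phi(-\delta)\ge2\delta\Big(\phi_1-\frac{\delta^2}{1-\delta^2}\Big)\ge\frac12\Big(\frac18-\frac1{15}\Big)e^{-21k}>e^{-25k}.$$
So $A_\pm=A_{\pm\delta}$ have the required properties.

The last inequality is strict, so $\delta$ may be varied slightly. If $s$ is not an eigenvalue of $A$, then $\det(A_\delta-sI)$ is a nonzero polynomial in $\delta$. Finitely many such points $s$ can therefore be avoided. ∎

*Proof of **Theorem 5.1**.* For part 1, assume $\max\{\varepsilon,\eta\}\le e^{-26}/2$. Let $K$ be the largest even integer not exceeding $e^{-26}/\max\{\varepsilon,\eta\}$, and put
$$L=1+\lfloor\ln^+(\varepsilon/\eta)\rfloor,\qquad k=1+\big\lfloor\tfrac1{25}\ln^+(\eta/\varepsilon)\big\rfloor .$$
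Then $N/2\ge H(\varepsilon,\eta)/C$, $\gamma\ge\eta$, and $e^{-25k}/K>2\varepsilon$.

By Proposition 5.2, there is an index $j$ with $|\alpha^+(x_j)-\alpha^-(x_j)|>2\varepsilon$. Both functions are constant on $[x_j-\eta,x_j+\eta]$. A common $(\varepsilon,\eta)$-approximation would be within $\varepsilon$ of both values at $x_j$, which is impossible.

For part 2, take $k=1$, $L=\lceil p\rceil$ and $K=2\lceil m/L\rceil$. Then $N/2\ge m$ and $K\le4m/p$. By convexity,
$$\|\alpha^+-\alpha^-\|_{L^p}^p\ge2\gamma\sum_j|\alpha^+(x_j)-\alpha^-(x_j)|^p\ge\tfrac14e^{-L}\big(e^{-25}/K\big)^p .$$
Taking $p$-th roots and using $L\le2p$ proves the claim. ∎

### 5.2 The case of poles fixed in advance

Now let the poles be independent of $(A,u)$. By the *Krylov data* we mean all inner products of the vectors $r(A)u$ with $r\in\Pi_m/q$. These vectors include $\mathcal Q_m$ and $A\mathcal Q_m$, so the Krylov data determine $\alpha_m$ and the residual norms.

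**Theorem 5.3.** *Let $s_1,\dots,s_{m-1}\notin[0,1]$ be any fixed poles, and let $0<\eta\le1/20$. There are two pairs $(A_\pm,u_\pm)$ with spectra in $[0,1]$ and the same Krylov data, and a point $\xi\in[\frac14,\frac34]$, such that*
$$\alpha^+(\xi-\eta)-\alpha^-(\xi+\eta)\ge e^{-C(1+m\eta)}. \tag{5.6}$$
*Consequently, every estimate computed from the Krylov data has worst-case $L^p$ error at least $m^{-1/p}/C$. For $\varepsilon\le1/C$, it can be an $(\varepsilon,\eta)$-approximation for all pairs only if $m\ge\eta^{-1}\ln(1/\varepsilon)/C$.*

*Proof.* Let $\mathcal R=\Pi_{2m}/|q|^2$. Two pairs have the same Krylov data if their spectral measures agree on $\mathcal R$. Every finitely supported probability measure on $[0,1]$ is such a spectral measure.

*The choice of $\xi$.* The map $t(\zeta)=\frac12+\frac14(\zeta+\zeta^{-1})$ takes the unit disc onto the complement of $[0,1]$. Let $B$ be the Blaschke product of degree $2m$ whose zeros are the preimages of the poles allowed in $\mathcal R$. Then $B\cdot(r\circ t)$ is analytic in the closed disc for every $r\in\mathcal R$.

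By Jensen's formula, the mean of $\ln|B|$ on $|\zeta|=1-\eta$ is at least $2m\ln(1-\eta)\ge-4m\eta$. Since $\ln|B|\le0$, there is a point $\zeta_0=(1-\eta)e^{\mathrm i\varphi_0}$ with $\varphi_0\in[\pi/3,2\pi/3]$ and
$$|B(\zeta_0)|\ge e^{-24m\eta}. \tag{5.7}$$
Put $\xi=(1+\cos\varphi_0)/2$.

*Duality.* Let $V\in[0,1]$ be the supremum of $\mu^+([0,\xi-\eta])-\mu^-([0,\xi+\eta])$ over all finitely supported probability measures $\mu^\pm$ on $[0,1]$ that agree on $\mathcal R$. We claim that some real $r\in\mathcal R$ satisfies
$$\mathbf 1_{[0,\xi-\eta]}-V\ \le\ r\ \le\ \mathbf 1_{[0,\xi+\eta]}\qquad\text{on }[0,1]. \tag{5.8}$$

Take a real basis $1,r_1,\dots,r_{2m}$ of $\mathcal R$. Let $V(b)$ be the same supremum under the constraints $\int r_j\,d(\mu^+-\mu^-)=b_j$. The attainable vectors $b$ form a symmetric convex set that spans $\mathbb R^{2m}$, so $0$ is an interior point. The bounded concave function $V(b)$ thus has a supergradient $a$ at $0$.

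Put $r=\sum a_jr_j$. Testing the inequality $V(b)\le V+a\cdot b$ with two point masses gives
$$\mathbf 1_{[0,\xi-\eta]}(t)-\mathbf 1_{[0,\xi+\eta]}(t')\le V+r(t)-r(t')\qquad\text{for all }t,t'\in[0,1].$$
Adding a constant to $r$ so that $\sup(r-\mathbf 1_{[0,\xi+\eta]})=0$ yields (5.8).

*Harmonic measure.* Let $f=B\cdot(r\circ t)$. By (5.8), we have $|f|\le1$ and $|f-B|\le2$ on the unit circle.

Since $|dt/d\varphi|\ge\frac14$ for $\varphi\in[\pi/6,5\pi/6]$, the two arcs $5\eta\le|\varphi-\varphi_0|\le10\eta$ are mapped to $t<\xi-\eta$ and $t>\xi+\eta$, respectively. On the first arc $|f-B|\le V$, and on the second $|f|\le V$.

On both arcs the Poisson kernel of $\zeta_0$ is at least $\eta/(11\eta)^2$. Each arc thus has harmonic measure at least $\omega_0=5/(242\pi)$. Subharmonicity of $\ln|f|$ and $\ln|f-B|$ gives
$$|B(\zeta_0)|\le|f(\zeta_0)|+|f(\zeta_0)-B(\zeta_0)|\le3V^{\omega_0}.$$
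Together with (5.7), this proves (5.6).

A common $(\varepsilon,\eta)$-approximation forces the left-hand side of (5.6) to be at most $2\varepsilon$, which gives the bound on $m$. For $\eta=1/(20m)$, inequality (5.6) shows that $\alpha^+-\alpha^-\ge1/C$ on an interval of length $2\eta$. This gives the $L^p$ bound. ∎

**Remark 5.4.** The Lanczos method attains both orders in Theorem 5.3. The $L^1$ bound of [4] and $|F|\le1$ give $\|F\|_{L^p}\le Cm^{-1/p}$. For $\varepsilon<\frac12$, there is a polynomial of degree $O(\eta^{-1}\ln(1/\varepsilon))$ that maps $[0,1]$ into itself and is within $\varepsilon/2$ of a given unit step outside an interval of length $\eta$ [8, Lemma 25]. Inserting it into (2.1) gives (1.1).

## A Two auxiliary estimates

**Proposition A.1.** *Let $M$ be a power of two and $\tau>0$. The number $\nu(\tau)$ of dyadic intervals $J$ with $|J|\le1/M$ and $\beta_J>\tau(1+d(J))$ is at most $C/\tau$.*

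*Proof.* For an integer $r\ge0$ and a dyadic interval $I\subset\mathbb R$ with $|I|\le2^r/M$, put $d_r(I)=\log_2(2^r/(M|I|))$. Let $\mathcal H_r$ be the finite family of those $I$ for which
$$\mu_n(I)>\tfrac1{42}\,2^{3r/2}\,\tau\,(1+d_r(I)).$$
The minimal members of $\mathcal H_r$ are disjoint, and every member contains a minimal one. A minimal member $I$ lies in exactly $1+d_r(I)$ dyadic intervals of length at most $2^r/M$. Hence
$$\#\mathcal H_r\le\sum_{I\text{ minimal}}(1+d_r(I))\le42\cdot2^{-3r/2}/\tau .$$

Given $J$, let $J^{[r]}$ be the union of the dyadic interval of length $2^r|J|$ containing $J$ and its two neighbours. Each of these three intervals $I$ has $d_r(I)=d(J)$. For $r\ge1$, we have $|t-x_J|\ge2^{r-1}|J|$ outside $J^{[r-1]}$. Therefore
$$\beta_J\le4\sum_{r\ge0}4^{-r}\mu_n(J^{[r]}).$$
If for no $r$ one of the three intervals belongs to $\mathcal H_r$, then
$$\beta_J\le\tfrac{12}{42}\,\tau(1+d(J))\sum_{r\ge0}2^{-r/2}<\tau(1+d(J)).$$
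So each $J$ counted by $\nu(\tau)$ is associated with some $r$ and some $I\in\mathcal H_r$. A given pair $(r,I)$ arises from at most $3\cdot2^r$ intervals $J$. Thus $\nu(\tau)\le\sum_r3\cdot2^r\,\#\mathcal H_r\le C/\tau$. ∎

**Proposition A.2.** *The matrix $Z$ in (5.4) satisfies $|\det Z|\ge e^{-7Nk}$.*

*Proof.* Write $t_a=x_{j(a)}+\xi_a$ and $t_a'=x_{j(a)}-\xi_a$, so that $|\xi_a|=d_a$. Order the indices so that $j(a)$ is nondecreasing. Cauchy's determinant formula gives
$$|\det Z|=2^{-N}\prod_{a<b}X_{ab},\qquad X_{ab}=\left|\frac{\varrho^2-(\xi_a-\xi_b)^2}{\varrho^2-(\xi_a+\xi_b)^2}\right|,\qquad\varrho=x_{j(a)}-x_{j(b)} .$$
Fix $a$ and consider the indices $b>a$.

If $j(b)=j(a)$, then $\xi_a$ and $\xi_b$ have the same sign. By (5.1), $X_{ab}=\tanh^2(|i-i'|/(2k))$, where $d_a=y_i$ and $d_b=y_{i'}$. Order each such group by $i$. These indices then contribute to $\sum_b\ln(1/X_{ab})$ at most
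$$2\sum_{r\ge1}\ln\coth\frac r{2k}\le2k\int_0^\infty\ln\coth\frac x2\,dx=\frac{\pi^2k}2 .$$

If $j(b)>j(a)$, then $|\xi_a\pm\xi_b|\le|\varrho|/2$, and
$$\frac1{X_{ab}}=1-\frac{4\xi_a\xi_b}{\varrho^2-(\xi_a-\xi_b)^2}\le\exp\Big(\frac{16\,d_ad_b}{3\varrho^2}\Big).$$
We have $d_a\le1/(4K)$ and $\sum_iy_i\le k/(2K)$. These indices therefore contribute at most
$$\frac{16}3\cdot\frac1{4K}\cdot\frac k{2K}\sum_{r\ge1}\frac{K^2}{r^2}=\frac{\pi^2k}9 .$$

Summing over $a$ gives $\ln|\det Z|\ge-N(\ln2+\pi^2k/2+\pi^2k/9)\ge-7Nk$. ∎
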